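# HESSIAN-DRIVEN DAMPING AND AN OPTIMAL INERTIAL FORWARD-BACKWARD ALGORITHM UNDER A MIXED CURVATURE BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a sum $\Phi+\Psi$ of two convex functions on a Hilbert space, assuming that a minimizer exists. Lipschitz continuity of $\nabla\Psi$ is replaced by the weaker bound $\nabla^2\Psi\preceq LI+M\nabla^2\Phi$, in a form that allows $\Phi$ to be nonsmooth. We modify the inertial forward-backward algorithm of Attouch, Peypouquet and Redont so that its Hessian-driven damping absorbs the unbounded curvature. The values converge at the rate $O(1/k^2)$ and the iterates converge weakly. For $M\ge1$ and $\varepsilon\le W/4$, accuracy $\varepsilon$ takes $O(M\log(W/\varepsilon)+R\sqrt{L/\varepsilon})$ gradient and ordinary proximal evaluations, where $R$ is the initial distance and $W$ an initial energy. This order is optimal among deterministic methods in high dimension. As an application, the optimal dimension-free rate of deterministic $N$-step methods for entropy-smooth convex minimization on the simplex is $N^{-3/2}$ when a minimizer lies in a fixed $\chi^2$ ball around the starting point.

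**Key words:** Inertial forward-backward algorithm, Hessian-driven damping, Relative smoothness, Oracle complexity

**MSC2020:** 90C25, 90C60, 65K05

## Introduction

Let $H$ be a real Hilbert space and let $\Theta=\Phi+\Psi$, where $\Phi$ is accessible through its proximity operator and $\Psi$ through its gradient. In the forward-backward algorithm, and in its accelerated version FISTA [7], the step size is dictated by the Lipschitz constant $L_\Psi$ of $\nabla\Psi$. Attouch, Peypouquet and Redont [5] sought to loosen this restriction by discretizing a system with Hessian-driven damping [2, 4]. Up to normalization, it reads
$$L(\ddot u+\alpha\dot u)+M\nabla^2\Phi(u)\dot u+\nabla\Phi(u)+\nabla\Psi(u)=0.$$
Their algorithm (IFB) has parameters $a,b,\lambda$. Once its auxiliary variable is eliminated, it becomes
$$L(u_k-v_k)+M(g_k-g_{k-1})+g_k+\nabla\Psi(y_k)=0,\qquad g_k\in\partial\Phi(u_k),\tag{1}$$
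where $y_k=u_{k-1}$, $v_k=u_{k-1}+\beta(u_{k-1}-u_{k-2})$, and
$$M=\frac1{b\lambda},\qquad L=\frac{M+1}{\lambda},\qquad \beta=\frac{1-a\lambda}{1+b\lambda}.$$
The proximal step $\lambda$ may be arbitrarily large. In these variables, however, the convergence condition of [5] is $0<\beta<1$ and $L_\Psi<2(1-\beta)L$, in which the damping coefficient $M$ plays no role. Two questions arise. What does the damping make possible? And can the algorithm be accelerated, as asked in [5]?

We answer both for convex $\Psi$. The damping allows us to replace Lipschitz continuity by
$$\nabla^2\Psi\preceq LI+M\nabla^2\Phi,\tag{2}$$
and acceleration survives. Apart from the choice of momentum, only the point $y_k$ in (1) has to change. We define it by the same equation with the driving force removed:
$$L(y_k-v_k)+M(\partial\Phi(y_k)-g_{k-1})\ni0.\tag{3}$$
Thus the gradient is evaluated where inertia and damping alone would carry the particle. The resulting method has rate $O(1/k^2)$ and weakly convergent iterates whenever $\Theta$ has a minimizer (Theorem 1). For $M\ge1$ and $\varepsilon\le W/4$, with $R$ and $W$ as in (6) below, its complexity is of order
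$$M\log\frac W\varepsilon+R\sqrt{\frac L\varepsilon}.\tag{4}$$
The costs of the two kinds of curvature add up, rather than multiply. No deterministic method improves on this order in high dimension (Theorem 5).

For differentiable $\Phi$, condition (2) is relative smoothness [6, 15] with respect to $\frac L2\|\cdot\|^2+M\Phi$. The Bregman gradient method then gives $O(1/k)$, a rate that cannot be improved for general kernels [11]. Faster Bregman methods rely on further geometric inequalities [10, 12, 19], and backtracking methods such as [16] have bounds involving local Lipschitz constants. Accelerated methods with Hessian-driven damping, such as [3], assume that the explicitly treated gradient is Lipschitz continuous. To our knowledge, neither (4) nor an $O(1/k^2)$ rate was known under (2) alone. Unlike [5], we require $\Psi$ itself to be convex, and our method differs from the empirical scheme FIFB tested there.

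The technique also applies to functions that are smooth relative to the entropy. Aguirre and Ostrovskii [1] proved a worst-case lower bound of order $1/N$ for this class. We show that the optimal order becomes $N^{-3/2}$ when a minimizer lies in a fixed $\chi^2$ ball (Theorem 11).

Section 1 contains the hypotheses and the algorithm. The upper and lower bounds are proved in Sections 2 and 3. Section 4 treats three variants, and Section 5 gives applications.

## 1. Standing Hypotheses

For $g\in\partial\Phi(y)$, write
$$D(x;y,g)=\Phi(x)-\Phi(y)-\langle g,x-y\rangle\ge0.$$

**Hypothesis H:**

- $\mathbf H_\Phi$: $\Phi:H\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex.
- $\mathbf H_\Psi$: $\Psi$ has the same properties and is finite on $\operatorname{dom}\Phi$. At each $y\in\operatorname{dom}\partial\Phi$, an element $\nabla\Psi(y)\in\partial\Psi(y)$ is given.
- $\mathbf H_{L,M}$: There are $L,M>0$ such that, for all $x\in\operatorname{dom}\Phi$, $y\in\operatorname{dom}\partial\Phi$ and $g\in\partial\Phi(y)$,
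$$\Psi(x)\le\Psi(y)+\langle\nabla\Psi(y),x-y\rangle+\tfrac L2\|x-y\|^2+M\,D(x;y,g).$$

For $C^2$ functions, $\mathbf H_{L,M}$ is (2). It holds for every $M>0$ when $\nabla\Psi$ is $L$-Lipschitz continuous. If $M>1$, no step size $\lambda$ makes the classical forward-backward algorithm converge on the whole class. Indeed, for $\Phi(x)=cx^2/2$ and $\Psi=M\Phi$, that algorithm multiplies the iterate by $(1-\lambda Mc)/(1+\lambda c)$, which is less than $-1$ for large $c$.

Start from $u_0\in\operatorname{dom}\partial\Phi$, $g_0\in\partial\Phi(u_0)$ and $z_0=u_0$. At iteration $k\ge1$, choose $\tau_k\in(0,1]$, $m_k>0$ and $w_k\in H$, set $\lambda_k=(m_k+1)/L$, and compute
$$\text{(AIFB)}\qquad\begin{cases}
v_k=(1-\tau_k)u_{k-1}+\tau_kw_k,\\
y_k=\operatorname{prox}_{(m_k/L)\Phi}\big(v_k+\tfrac{m_k}{L}g_{k-1}\big),\\
\zeta_k=v_k+\tfrac1L\big(m_kg_{k-1}-\nabla\Psi(y_k)\big),\\
u_k=\operatorname{prox}_{\lambda_k\Phi}(\zeta_k),\qquad g_k=(\zeta_k-u_k)/\lambda_k,\\
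z_k=u_{k-1}+(u_k-u_{k-1})/\tau_k.
\end{cases}$$
These iterates satisfy (1) and (3) with $m_k$ in place of $M$. In particular $y_k\in\operatorname{dom}\partial\Phi$, so the algorithm is well defined. Each iteration uses one gradient and two proximal steps.

Set $\mathcal S=\operatorname{Argmin}\Theta$ and
$$D_k(x)=D(x;u_k,g_k).\tag{5}$$
For $q\in\mathcal S$, the initial distance and the initial energy are
$$R=\|u_0-q\|,\qquad W=\Theta(u_0)-\min\Theta+D_0(q).\tag{6}$$

## 2. Asymptotic analysis of the algorithm

**Theorem 1.** *Let Hypothesis* **H** *hold, let $q\in\mathcal S$, and fix an integer $K\ge0$. Run* (AIFB) *with $m_k=M$ and*
$$\tau_k=\frac1{M+1},\quad w_k=(1-\tau_k)z_{k-1}+\tau_ku_0\qquad(k\le K),$$
$$\tau_k=\frac2{k-K+2M+2},\quad w_k=z_{k-1}\qquad(k>K).$$
*Then $(u_k)$ converges weakly to a point of $\mathcal S$, and for all $k\ge K$,*
$$\Theta(u_k)-\min\Theta\le\frac{2LR^2+4(M+1)^2\big(\frac M{M+1}\big)^KW}{(k-K+2M+2)^2}.\tag{7}$$
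*In particular, let $0<\varepsilon\le W$ and $K=\lceil(M+1)\log(2W/\varepsilon)\rceil$. Then the error is at most $\varepsilon$ after $K+\lceil2R\sqrt{L/\varepsilon}\,\rceil$ iterations.*

For a budget of $2K$ iterations, (7) gives the error bound $2LR^2/K^2+We^{-K/(M+1)}$, and the method needs no knowledge of $R$ or $W$.

The proof has three steps. We first show that (3) produces a majorant of $\Psi$ whose quadratic part is centered at $v_k$ and whose nonquadratic part is centered at $u_{k-1}$. Both parts can then be telescoped, which yields a Liapunov sequence. Finally, we check that the first $K$ iterations dissipate the energy $W$ geometrically.

### 2.1. A majorant with two centers.

**Lemma 2.** *Let Hypothesis* **H** *hold and let $m_k\ge M$. For every $x\in\operatorname{dom}\Phi$,*
$$\Theta(u_k)+\tfrac L2\|x-u_k\|^2+(m_k+1)D_k(x)\le\Theta(x)+\tfrac L2\|x-v_k\|^2+m_kD_{k-1}(x).\tag{8}$$

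*Proof.* Define
$$Q(x)=\tfrac L2\|x-v_k\|^2+m_kD_{k-1}(x)\ge0,\qquad \ell(x)=\Psi(y_k)+\langle\nabla\Psi(y_k),x-y_k\rangle.$$
By the definition of $y_k$, the vector $\hat g=g_{k-1}-\frac L{m_k}(y_k-v_k)$ belongs to $\partial\Phi(y_k)$. Expanding the square gives
$$Q(x)-Q(y_k)=\tfrac L2\|x-y_k\|^2+m_kD(x;y_k,\hat g).$$
Convexity, $\mathbf H_{L,M}$ and $Q(y_k)\ge0$ therefore imply
$$\ell\le\Psi\le\ell+Q\quad\text{on }\operatorname{dom}\Phi.\tag{9}$$
Let $P=\Phi+\ell+Q$. Since $L(u_k-v_k)+(m_k+1)g_k-m_kg_{k-1}+\nabla\Psi(y_k)=0$, we have
$$P(x)=P(u_k)+\tfrac L2\|x-u_k\|^2+(m_k+1)D_k(x).$$
By (9), $P(u_k)\ge\Theta(u_k)$ and $P(x)\le\Theta(x)+Q(x)$. This proves (8). ■

**Proposition 3.** *Under the same assumptions, let $q\in\operatorname{dom}\Phi$ and write $\Delta_j=\Theta(u_j)-\Theta(q)$. Then*
$$\begin{aligned}\Delta_k+\tfrac L2\tau_k^2\|z_k-q\|^2&+(m_k+1)\tau_kD_k(q)\\ &\le(1-\tau_k)\Delta_{k-1}+\tfrac L2\tau_k^2\|w_k-q\|^2+m_k\tau_kD_{k-1}(q).\end{aligned}\tag{10}$$

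*Proof.* Write $\tau=\tau_k$. Add (8) at $x=u_{k-1}$, with weight $1-\tau$, to (8) at $x=q$, with weight $\tau$. We have $D_{k-1}(u_{k-1})=0$ and $D_k(u_{k-1})\ge0$. For the quadratic terms, apply
$$(1-\tau)\|u_{k-1}-p\|^2+\tau\|q-p\|^2=\|(1-\tau)u_{k-1}+\tau q-p\|^2+\tau(1-\tau)\|u_{k-1}-q\|^2$$
to $p=u_k=(1-\tau)u_{k-1}+\tau z_k$ and to $p=v_k$. The last term appears on both sides and cancels. ■

### 2.2. A Liapunov sequence and weak convergence.

The convergence argument below adapts the one found for Nesterov's method in [9, 14].

**Proposition 4.** *Let Hypothesis* **H** *hold with $\mathcal S\neq\emptyset$. Let $t_K\ge1$ and $m_K>0$. Assume that, for all $k>K$, we have $t_k=t_{k-1}+\frac12$, $\tau_k=1/t_k$, $w_k=z_{k-1}$, $m_k\ge M$ and*
$$m_kt_k\le(m_{k-1}+1)\big(t_{k-1}-\tfrac14\big).\tag{11}$$
*Then, for each $q\in\mathcal S$, the sequence*
$$E_k(q)=t_k^2\Delta_k+\tfrac L2\|z_k-q\|^2+(m_k+1)t_kD_k(q),\qquad k\ge K,$$
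*is nonincreasing. Moreover, $(u_k)$ converges weakly to a point of $\mathcal S$.*

*Proof.* Multiply (10) by $t_k^2$. Using $t_k(t_k-1)\le t_{k-1}^2$, $\Delta_{k-1}\ge0$ and (11), we obtain
$$E_k(q)+\tfrac14(m_{k-1}+1)D_{k-1}(q)\le E_{k-1}(q).$$
Hence $E_k(q)$ converges and $\sum_k(m_k+1)D_k(q)<\infty$. Also, $\Delta_k\to0$ and $(z_k)$ is bounded. Since $u_k=(1-\tau_k)u_{k-1}+\tau_kz_k$, the sequence $(u_k)$ is bounded. Its weak cluster points lie in $\mathcal S$ by weak lower semicontinuity.

Let $q,q'$ be two such points. Then
$$E_k(q)-E_k(q')=L\langle z_k,q'-q\rangle+\tfrac L2(\|q\|^2-\|q'\|^2)+(m_k+1)t_k\big(D_k(q)-D_k(q')\big).$$
Thus $\tau_k\langle z_k,q'-q\rangle=\tau_kc_k+e_k$, where $c_k$ has a limit $c$ and $\sum|e_k|<\infty$. The numbers $s_k=\langle u_k,q'-q\rangle$ satisfy $s_k=(1-\tau_k)s_{k-1}+\tau_kc_k+e_k$. Consequently, for $k>n\ge K$,
$$|s_k-c|\le|s_n-c|\prod_{i=n+1}^k(1-\tau_i)+\sup_{i>n}|c_i-c|+\sum_{i>n}|e_i|.$$
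As $\sum\tau_i=\infty$, it follows that $s_k\to c$. Passing to the limit along the two subsequences gives $\langle q,q'-q\rangle=\langle q',q'-q\rangle$, so $q=q'$. ■

### 2.3. Proof of Theorem 1.

Put $\tau=1/(M+1)$, so that $M\tau=1-\tau$. For $k\le K$, let
$$V_k=\Delta_k+\tfrac L2\tau^2\|z_k-q\|^2+D_k(q).$$
For $1\le k\le K$, convexity gives $\|w_k-q\|^2\le(1-\tau)\|z_{k-1}-q\|^2+\tau R^2$. Inequality (10) then yields
$$V_k-\tfrac L2\tau^2R^2\le(1-\tau)\big(V_{k-1}-\tfrac L2\tau^2R^2\big).$$
Since $V_0=W+\frac L2\tau^2R^2$, we get $V_K\le(1-\tau)^KW+\frac L2\tau^2R^2$.

Now set $t_k=M+1+(k-K)/2$ and $m_k=M$ for $k\ge K$. Condition (11) reduces to $t_{k-1}\ge(3M+1)/4$, which holds. Proposition 4 gives weak convergence and
$$t_k^2\Delta_k\le E_K(q)=(M+1)^2V_K.$$
This proves (7). Finally, for $k>K$ the right side of (7) is at most $2LR^2/(k-K)^2+We^{-K/(M+1)}$. The stated choices make each term at most $\varepsilon/2$. ■

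## 3. Optimality of the algorithm

In this section $\Phi$ and $\Psi$ are convex and $C^1$, $u_0=0$ and $g_0=\nabla\Phi(0)$. A *call* at $(x,\lambda)\in H\times(0,\infty)$ returns the values and gradients of both functions at $x$, together with $\operatorname{prox}_{\lambda\Phi}(x)$. A *deterministic method* chooses each call, and its output, as an arbitrary function of the earlier answers. An iteration of (AIFB) takes three calls.

**Theorem 5.** *Let $L,M,R,W>0$, let $N\ge0$ be an integer, and let $\dim H\ge2N+2$. For every deterministic method making $N$ calls, there is a pair $(\Phi,\Psi)$ satisfying Hypothesis* **H**, *with a minimizer whose initial distance and energy are at most $R$ and $W$, such that the output $\bar x$ satisfies*
$$\Theta(\bar x)-\min\Theta\ge\frac12\max\left\{W\Big(\frac M{M+2}\Big)^{N+1},\ \min\Big\{W,\frac{LR^2}{8(N+1)^2}\Big\}\right\}.\tag{12}$$

Guaranteeing an error at most $\varepsilon<W/2$ therefore requires
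$$N+1\ge\max\Big\{\frac M2\log\frac W{2\varepsilon},\ \frac R4\sqrt{\frac L\varepsilon}\Big\}.$$
For $M\ge1$ and $\varepsilon\le W/4$, this matches Theorem 1 up to a universal factor.

### 3.1. Reduction to chains.

Let $n=N+1$ and $X_j=\{x\in\mathbb R^n:x_i=0\text{ for }i>j\}$. Call a pair $(\Phi,\Psi)$ on $\mathbb R^n$ a *chain* if $\nabla\Phi$, $\nabla\Psi$ and every $\operatorname{prox}_{\lambda\Phi}$ map $X_j$ into $X_{j+1}$, for $0\le j<n$. The following argument is classical [17, 20].

**Lemma 6.** *Given a chain and a deterministic method making $N$ calls, there is a linear isometry $U:\mathbb R^n\to H$ such that the output for $(\Phi\circ U^*,\Psi\circ U^*)$ satisfies $(U^*\bar x)_n=0$.*

*Proof.* Denote the query points by $x^1,\dots,x^N$ and the output by $x^n$. Once $x^t$ is known, choose the $t$-th column of $U$ to be a unit vector orthogonal to $x^1,\dots,x^t$ and to the previous columns. This is possible because $\dim H\ge2n$, and it ensures that $U^*x^t\in X_{t-1}$. We have
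$$\nabla(\Phi\circ U^*)(x)=U\nabla\Phi(U^*x),\qquad \operatorname{prox}_{\lambda\Phi\circ U^*}(x)=x+U\big(\operatorname{prox}_{\lambda\Phi}(U^*x)-U^*x\big),$$
and likewise for the gradient of $\Psi\circ U^*$. So the answer to call $t$ depends only on the first $t$ columns, and the construction is consistent. ■

Composition with $U^*$ preserves Hypothesis **H** and, for the minimizer $Uq$, the quantities (6).

### 3.2. The cost of the unbounded curvature.

As in [11], we use a Huber function to keep the implicit step from reaching new coordinates.

**Lemma 7.** *Let $\gamma=M/(M+2)$. There is a chain with $M\Phi-\Psi$ convex, having a minimizer of initial energy at most $W_0=(M+1)\gamma$, such that*
$$\Theta(x)-\min\Theta\ge\tfrac12W_0\gamma^n\quad\text{whenever }x_n=0.$$

*Proof.* For $\delta>0$, let $\vartheta$ be the function with $\vartheta(0)=0$ and $\vartheta'(s)=\min\{1,s_+/\delta\}$. With the convention $x_0=1$, put $\rho_i(x)=\gamma x_{i-1}-x_i$ and
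$$F(x)=\sum_{i=1}^n\vartheta(\rho_i(x)-\delta),\qquad\Phi(x)=F(x)+\sum_{i=1}^n\vartheta(x_i),\qquad\Psi=MF.$$
The functions $\Phi$, $\Psi$ and $M\Phi-\Psi$ are convex and $C^1$.

*Chain property.* The case $j=n-1$ is trivial, so let $x\in X_j$ with $j\le n-2$. Since $\rho_i(x)=0$ for $i\ge j+2$, both gradients lie in $X_{j+1}$. For $p=\operatorname{prox}_{\lambda\Phi}(x)$, optimality in coordinate $j+1$ reads
$$p_{j+1}/\lambda+\vartheta'(p_{j+1})-\vartheta'(\rho_{j+1}(p)-\delta)+\gamma\vartheta'(\rho_{j+2}(p)-\delta)=0.$$
The left side would be positive if $p_{j+1}\ge\delta$, so $p_{j+1}<\delta$. Replace $p_i$ by $0$ for all $i\ge j+2$. Every term of $\Phi$ with index $i\ge j+2$ then vanishes, the other terms are unchanged, and $\|p-x\|$ does not increase. By uniqueness of the proximal point, $p\in X_{j+1}$.

*Initial energy.* Projection onto $[0,\gamma]^n$ increases no term of $\Theta$. This is clear for $\vartheta(x_i)$. If $x_i>\gamma$ or $x_{i-1}<0$, the new $\rho_i$ is nonpositive, and otherwise $\rho_i$ does not increase. Hence $\Theta$ has a minimizer $q\in[0,\gamma]^n$. Its initial energy is
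$$\Psi(0)-\Psi(q)-\langle\nabla\Phi(0),q\rangle\le M\gamma+q_1\le W_0.$$

*The gap.* Let $\Theta^0(x)=(M+1)\sum_i\rho_i(x)_++\sum_i(x_i)_+$. Then
$$\Theta^0-2(M+1)n\delta\le\Theta\le\Theta^0.$$
Put $a_i=\sum_{l=0}^{n-i}\gamma^l\le1+M/2$ and $a_{n+1}=0$. Since $a_i=1+\gamma a_{i+1}$, we have $\sum_i(a_i\rho_i(x)+x_i)=\gamma a_1$ for all $x$. Therefore
$$\Theta^0(x)\ge\gamma a_1+\frac M2\sum_i\rho_i(x)_+,\qquad \Theta^0(\gamma,\gamma^2,\dots,\gamma^n)=\gamma a_1.$$
If $x_n=0$, then $\sum_i\gamma^{n-i}\rho_i(x)=\gamma^n$, so $\sum_i\rho_i(x)_+\ge\gamma^n$. It follows that
$$\Theta(x)-\min\Theta\ge\tfrac M2\gamma^n-2(M+1)n\delta.$$
Since $W_0<M$, a sufficiently small $\delta$ gives the result. ■

### 3.3. Proof of Theorem 5.

Multiply both functions of Lemma 7 by $W/W_0$, and dilate the variable so that $\|q\|\le R$. These operations preserve the chain property and the convexity of $M\Phi-\Psi$, and the dilation leaves the energy unchanged. Lemma 6 gives the first bound in (12).

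For the second, we use a variant of Nesterov's quadratic [18]:
$$\Phi=0,\qquad\Psi(x)=\frac L8\Big[\frac{(x_1-c)^2}n+\sum_{i=2}^n(x_i-x_{i-1})^2\Big].$$
This is a chain with $\nabla^2\Psi\preceq LI$. Its minimizer $q=(c,\dots,c)$ has $\|q\|^2=nc^2$ and energy $W'=Lc^2/(8n)$. Choose $c$ so that $W'=\min\{W,LR^2/(8n^2)\}$, which ensures $\|q\|\le R$. If $x_n=0$, then $c=(c-x_1)+\sum_{i\ge2}(x_{i-1}-x_i)$, and the Cauchy-Schwarz inequality gives
$$\Psi(x)\ge\frac{Lc^2}{8(2n-1)}\ge\frac{W'}2.$$
Apply Lemma 6, and keep the instance with the larger bound. ■

## 4. Further convergence properties

### 4.1. Strong convexity.

**Corollary 8.** *Let Hypothesis* **H** *hold and let $\Phi$ be $\mu$-strongly convex. Take $m_k=M$,*
$$\tau_k=\tau=\frac1{M+1+\sqrt{L/\mu}},\qquad w_k=(1-\tau)z_{k-1}+\tau u_{k-1}.$$
*Then $\Theta(u_k)-\min\Theta\le(1-\tau)^kW$, and $(u_k)$ converges strongly to the unique minimizer $q$.*

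*Proof.* The choice of $\tau$ gives $(M+1)\tau+L\tau^2/\mu\le1$. Strong convexity gives $\frac\mu2\|u_k-q\|^2\le D_k(q)$. Let $V_k$ be the left side of (10). Then
$$V_k\le(1-\tau)\big(\Delta_{k-1}+\tfrac L2\tau^2\|z_{k-1}-q\|^2\big)+\tau\big(M+\tfrac L\mu\tau^2\big)D_{k-1}(q)\le(1-\tau)V_{k-1}.$$
The same two facts give $V_0\le W$. Finally, $\frac\mu2\|u_k-q\|^2\le\Delta_k\le V_k$. ■

The complexity factor is $M+1+\sqrt{L/\mu}$, compared with $M+1+L/\mu$ for the Bregman gradient method [15].

### 4.2. Unknown damping coefficient.

If the proximal steps $\lambda_k$ grow linearly, the value of $M$ is not needed.

**Corollary 9.** *Let Hypothesis* **H** *hold for some $M$, and let $\mathcal S\ne\emptyset$. Take $t_k=1+k/2$, $\tau_k=1/t_k$, $m_k=t_k/2$ and $w_k=z_{k-1}$. Then $\Theta(u_k)-\min\Theta=O(1/k^2)$, and $(u_k)$ converges weakly to a point of $\mathcal S$.*

*Proof.* Condition (11) reduces to $t_{k-1}\ge1$. Apply Proposition 4 from any index $K$ with $m_K\ge M$. ■

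Here the constant in the rate depends on the first $K$ iterates.

### 4.3. Damping by a potential outside the objective.

Suppose that the pair $(h,\Psi)$ satisfies Hypothesis **H** with $M=1$, and that $h\ge0=h(u_0)$. To minimize $\Psi$ alone, we give $h$ the vanishing weight $\epsilon_k=1/(k+1)$.

Starting from $p_0=0$, perform iteration $k$ of (AIFB) with
$$\Phi=\epsilon_kh,\qquad m_k=1/\epsilon_k,\qquad\tau_k=2/(k+1),\qquad w_k=z_{k-1}.$$
Use $\epsilon_kp_{k-1}$ as the incoming subgradient, and denote the outgoing one by $\epsilon_kp_k$. Thus $p_k\in\partial h(u_k)$.

**Proposition 10.** *If $q$ minimizes $\Psi$ over $\operatorname{dom}h$, then for $k\ge1$,*
$$\Psi(u_k)-\Psi(q)\le\frac{2L\|u_0-q\|^2}{k^2}+\frac{2h(q)}k.$$

*Proof.* The pair $(\epsilon_kh,\Psi)$ satisfies **H** with $M=m_k$, so (10) applies to iteration $k$. Put $t_k=(k+1)/2$, $B_k=h(q)-h(u_k)-\langle p_k,q-u_k\rangle\ge0$, and
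$$F_k=t_k^2\big(\Psi(u_k)-\Psi(q)+\epsilon_kh(u_k)\big)+\tfrac L2\|z_k-q\|^2+t_{k+1}B_k.$$
We have $t_k\epsilon_k=\frac12$, $t_k(1+\epsilon_k)=t_{k+1}$, $t_k(t_k-1)\le t_{k-1}^2$ and $\epsilon_k\le\epsilon_{k-1}$. Multiplying (10) by $t_k^2$ thus gives $F_k\le F_{k-1}+\frac12h(q)$ for $k\ge2$. Since $t_1=1$ and $B_0=h(q)$, it also gives $F_1\le\frac L2\|u_0-q\|^2+\frac32h(q)$. Hence
$$F_k\le\tfrac L2\|u_0-q\|^2+\tfrac{k+2}2h(q).$$
Divide by $t_k^2$ and use $k(k+2)\le(k+1)^2$. ■

No decomposition of $\Psi$ into a Lipschitz-smooth part and a remainder is assumed. Only its curvature bound is split. This is what Section 5.2 requires.

## 5. Applications

### 5.1. Two sources of mixed curvature.

*Poisson data.* Let $A$ be a nonnegative matrix without zero rows, let $b_i>0$ and $\nu>0$, and let $S$ be convex with $L$-Lipschitz gradient. Take
$$\Psi(u)=\sum_i\big[(Au)_i-b_i\log(Au)_i\big]+S(u),\qquad\Phi(u)=-\nu\sum_j\log u_j.$$
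As in [6], the inequality $|(A\xi)_i|/(Au)_i\le\max_j|\xi_j|/u_j$ yields (2) on the positive orthant, with $M=\sum_ib_i/\nu$. Both proximal steps are explicit, and every gradient is evaluated at a positive point.

*Inexact preconditioning.* Suppose that a tractable convex model $\Phi$ of $\Theta$ satisfies
$$\nabla^2\Phi\preceq\nabla^2\Theta\preceq(M+1)\nabla^2\Phi+LI.$$
Models with both multiplicative and additive errors arise from subsampling [13]. Our results apply with $\Psi=\Theta-\Phi$, and the two errors contribute separately to the complexity.

### 5.2. Entropy-smooth minimization.

Let $\Sigma$ be the unit simplex of $\mathbb R^d$ and let $\varphi(u)=\sum_ju_j\log u_j$. Call $f:\Sigma\to\mathbb R$ *entropy-smooth* if it is convex, continuous, differentiable on $\operatorname{ri}\Sigma$, and $\varphi-f$ is convex. Derivatives are taken along the affine hull of $\Sigma$. For $\pi\in\operatorname{ri}\Sigma$, put $\chi^2(q)=\sum_j(q_j-\pi_j)^2/\pi_j$.

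**Theorem 11.** *Let $N\ge1$ and $0<r\le\sqrt N$. Consider the entropy-smooth functions that have a minimizer $q$ with $\chi^2(q)\le r^2$.*

i) *For every $d$ and $\pi$, the method of Section 4.3, with $h$ and $L$ depending only on $\pi,r,N$, achieves on this class*
$$f(u_N)-\min f\le\frac{3\min\{r,r^2\}}{N^{3/2}}.$$

ii) *Let $\pi$ be uniform and $d=\lceil40(N+1)^2/\min\{1,r^2\}\rceil$. Every deterministic method that evaluates $(f,\nabla f)$ at $N$ points of $\operatorname{ri}\Sigma$ and outputs $\bar u\in\Sigma$ satisfies, for some $f$ in the class,*
$$f(\bar u)-\min f\ge\frac{\min\{r,r^2\}}{48(N+1)^{3/2}}.$$

*Proof of* i). Equip $\mathbb R^d$ with $\|x\|^2=\sum_jx_j^2/\pi_j$, so that $\|q-\pi\|^2=\chi^2(q)$. Let $\sigma=\max\{1,r\}/\sqrt N\le1$ and define
$$\eta(s)=s\log\frac s\sigma+\frac{\sigma^2-s^2}{2\sigma}\quad(0\le s\le\sigma),\qquad\eta(s)=0\quad(s\ge\sigma).$$
This function is nonnegative and $C^1$ on $(0,\infty)$, with $\eta''(s)=(1/s-1/\sigma)_+$. Set $h(u)=\sum_j\pi_j\eta(u_j/\pi_j)$ and $\Psi=f$ on $\Sigma$, and extend both by $+\infty$.

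We have $h(\pi)=0$, and $\operatorname{dom}\partial h=\operatorname{ri}\Sigma$ because $\eta'(0^+)=-\infty$. The function $h+\frac1{2\sigma}\|\cdot\|^2-\varphi$ is convex on $\Sigma$, hence so is $h+\frac1{2\sigma}\|\cdot\|^2-f$. Thus $(h,\Psi)$ satisfies **H** with $L=1/\sigma$ and $M=1$.

For $s\le\sigma$, the inequality $\log x\le x-1$ gives $\eta(s)\le\frac\sigma2(1-s/\sigma)^2\le\frac\sigma2(1-s)^2$. So $h(q)\le\frac\sigma2\min\{1,r^2\}$. Proposition 10 with $u_0=\pi$ yields
$$f(u_N)-f(q)\le\frac{2r^2}{\sigma N^2}+\frac{\sigma\min\{1,r^2\}}N=\frac{3\min\{r,r^2\}}{N^{3/2}}.\qquad■$$

*Proof of* ii). We adapt the construction of [1], which smooths a maximum of shifted coordinates by a Bregman-Moreau envelope. The new ingredient is a small mass constraint that keeps the minimizer in the $\chi^2$ ball. Put
$$T=N+1,\quad n=5T^2,\quad p=\frac nd,\quad b=\frac r4\sqrt{\frac pT},\quad\omega=\frac b{T(T+1)}.$$
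Then $\frac19\min\{1,r^2\}\le p\le\frac18\min\{1,r^2\}$ and $b<1$.

*The functions.* Let $V=\{v\in\mathbb R^n_+:\sum_jv_j\le b\}$. For distinct indices $j_1,\dots,j_t\le n$, define
$$G_t(v)=-\tfrac12\min_{i\le t}(v_{j_i}+i\omega),\qquad f_t(u)=\min_{v\in V}\{\mathcal K(u,v)+G_t(v)\},$$
where $\mathcal K(u,v)=\sum_{j\le n}\big(u_j\log(u_j/v_j)-u_j+v_j\big)\ge0$.

The function $\mathcal K$ is jointly convex and lower semicontinuous, and $V$ is compact. So $f_t$ is convex, lower semicontinuous and finite, hence continuous on the polytope $\Sigma$. The infimum may be restricted to positive $v$, which shows that $\varphi-f_t$ is a supremum of convex functions. The convex functions $f_t$ and $\varphi-f_t$ have a differentiable sum on $\operatorname{ri}\Sigma$, so both are differentiable there. Thus $f_t$ is entropy-smooth. At $u\in\operatorname{ri}\Sigma$, its gradient equals that of the touching majorant $\mathcal K(\cdot,v)+G_t(v)$, where $v$ attains the minimum.

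*The oracle.* At the $t$-th query $u$, choose $j_t$ to minimize $u_j$ among the unused indices $j\le n$, and answer with $f_t$. The minimizing $v$ is positive and satisfies
$$u_j/v_j=1+\nu-\theta_j/2,$$
where $\nu\ge0$ and $\theta$ is a probability vector supported on $\{j_1,\dots,j_t\}$. For every index $l\le n$ still unused,
$$v_{j_t}\le\frac{2u_{j_t}}{1+\nu}\le\frac{2u_l}{1+\nu}=2v_l.$$
Averaging over $l$ gives
$$v_{j_t}\le2b/(n-T)\le\omega.\tag{13}$$
Whatever the later indices are, $v_{j_i}+i\omega\ge v_{j_t}+t\omega$ for $i>t$. Hence $G_T(v)=G_t(v)$, while $G_T\ge G_t$ everywhere. The same $v$ therefore attains the minimum defining $f_T(u)$, and every answer is correct for $f=f_T$.

Choose $j_T$ from the output $\bar u$ by the same rule. If $\bar u\in\operatorname{ri}\Sigma$, then (13) gives
$$f(\bar u)\ge-\tfrac12(T+1)\omega=-\frac b{2T}.$$
For a boundary point, apply this to $(1-s)\bar u+s\pi$, whose coordinates have the same order, and let $s\downarrow0$.

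*The minimizer.* Let $\ell=3b/(2T)$. A minimum is at most an average, so $G_T\ge-\ell/2$ on $V$, and $f\ge-\ell/2$. Equality holds at the point $q\in\Sigma$ with $q_{j_i}=\ell-i\omega>0$ for $i\le T$, with $q_j=0$ for the other $j\le n$, and with $q_j=(1-b)/(d-n)$ for $j>n$. Indeed, its first $n$ coordinates sum to $b$ and can be taken as $v$. Moreover,
$$\chi^2(q)\le d\ell b+p+\frac{(p-b)^2}{1-p}\le\Big(\frac{15}{32}+\frac18+\frac1{56}\Big)r^2\le r^2.$$
Finally,
$$f(\bar u)-f(q)\ge\frac b{4T}=\frac{r\sqrt p}{16T^{3/2}}\ge\frac{\min\{r,r^2\}}{48T^{3/2}}.\qquad■$$

At $r=\sqrt N$, we recover the order $1/N$ of [1]. For every fixed $r$, the optimal order is $N^{-3/2}$.

## 6. Conclusion

Hessian-driven damping lets an inertial forward-backward algorithm tolerate any curvature of a convex function $\Psi$ that is dominated by the curvature of $\Phi$. The price is an additive term of order $M\log(W/\varepsilon)$, which deterministic methods cannot avoid in high dimension. Three questions are not settled here:

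1. the complexity under (2) when only the sum $\Theta$ is convex, as in [5];
2. an adaptive choice of $L$ and $M$ that retains (4);
3. the extension of the lower bounds to randomized methods.
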